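\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{A Short Convergence Proof for\\ Censored Heavy Ball Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the censoring-based heavy ball (CHB) method for distributed learning, a
worker stays silent whenever its gradient has changed little. Chen, Blum and
Sadler proved that CHB converges linearly for smooth, strongly convex
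objectives. We give a short proof of their theorem, with the same Lyapunov
function, the same parameter range and the same contraction factor. Momentum
and censoring are treated as a single perturbation of a gradient step.
Completing one square then bounds the progress per iteration by a quadratic
form in two real variables, from which the theorem is read off. The same bound
gives the convex and nonconvex guarantees. It also reduces the parameter
conditions to the classical heavy ball step size rule, with the censoring
threshold counted as extra momentum.
\end{abstract}

\section{Introduction}

When training data are spread over many devices, sending gradients to a server
can cost more than computing them. The underlying optimization problem is
\begin{align}\label{problem}
\min_{\bt\in\mathbb{R}^d} f(\bt)\quad\text{with}\quad
f(\bt)\triangleq\sum_{m=1}^{M} f_m(\bt),
\end{align}
where the differentiable function $f_m$ is known only to worker $m$. The
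censoring-based heavy ball (CHB) method of Chen, Blum and Sadler \cite{chb}
lowers this cost by letting the server reuse old gradients inside a momentum
iteration. Their main result \cite[Theorem 1]{chb} is that a Lyapunov function
contracts by an explicit factor at every iteration when $f$ is smooth and
strongly convex. This paper gives a simpler proof of that result.

\subsection{Prior Art}

The heavy ball (HB) method is due to Polyak \cite{polyak64}. Its global
behavior is often studied by adding a multiple of the squared step length to
the objective error \cite{zavriev,ipiano,ghadimi,sun}. For step size $\alpha$,
momentum $\beta$ and smoothness constant $L$, this leads to the classical rule
$\alpha<2(1-\beta)/L$. The uncensored result closest to the CHB theorem is that
of Danilova, Kulakova and Polyak \cite[Theorem 3]{danilova}. It treats one
particular weight in the Lyapunov function, and is proved by expanding the
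squared step and cancelling cross terms.

Censoring without momentum is the lazily aggregated gradient method of
\cite{lag}. Richt\'arik \emph{et al.} \cite{threepc} gave a simpler theory for
a variant of it, using a recursion for the gradient error together with the
arguments of Li \emph{et al.} \cite{page}. Their theorems do not include
momentum.

The only proof of the full CHB theorem that we know is the original one
\cite[Appendices A--C]{chb}. It keeps the gradient, the censoring error and
the momentum as three separate vectors. The inner product and the squared step
in the smoothness bound are expanded, a multiple of the second expansion is
added to cancel a cross term, and the remaining terms are regrouped into a
square. The resulting lemma feeds a second lemma, which uses four further
vector inequalities.

\textbf{Our contributions.} We do not separate momentum from censoring. Both
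are bounded by a multiple of the previous step length, and only the norm of
their sum matters. This removes the expansions and the cancellation
altogether. What remains is Lemma~\ref{lem}, whose proof is one completed
square and the triangle inequality. The lemma contains none of the three
auxiliary constants $\rho_1,\rho_2,\rho_3$ of \cite{chb}, and it can hold with
equality. Young's inequality is still used, with the same weights as in
\cite{chb}, but only on real numbers and only to express the rate through
those constants. Section~\ref{sec:method} and Appendices \ref{app:lem} and
\ref{app:thm} contain the whole proof.

The individual tools are known. The completed square is the identity behind
\cite[Lemma 2]{page}, momentum is viewed as a norm-bounded deviation in
\cite{deviations}, and the final step is Polyak's gradient inequality
\cite{polyak63}. We derive each step below and quote only the standard
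quadratic upper bound for smooth functions.

\textbf{Notation.} Vectors are set in bold. The Euclidean inner product and
norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write
$\bg^k\triangleq\nabla f(\bt^k)$ for the gradient and
$\bs^k\triangleq\bt^k-\bt^{k-1}$ for the previous step.

\section{Censoring-based heavy ball method}\label{sec:method}

We recall the algorithm of \cite{chb}. Its inputs are positive constants
$\alpha$, $\beta$ and $\varepsilon_1$. Let $\bh_m^{k-1}$ be the last gradient
reported by worker $m$ before iteration $k$. Iterations are counted from $k=0$,
and $\bt^{-1}$, $\bt^0$ and the $\bh_m^{-1}$ are arbitrary.

At iteration $k$, worker $m$ computes
$\bd_m^k\triangleq\nabla f_m(\bt^k)-\bh_m^{k-1}$ and tests the
\textbf{skip condition}
\begin{align}\label{skip}
\|\bd_m^k\|^2\le\varepsilon_1\|\bs^k\|^2 .
\end{align}
Let $\mathcal{M}_c^k$ be the set of workers for which (\ref{skip}) holds. These
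workers send nothing and keep $\bh_m^k=\bh_m^{k-1}$. The others send $\bd_m^k$
and set $\bh_m^k=\nabla f_m(\bt^k)$. The server maintains $\sum_m\bh_m^k$ and
performs the
\begin{align}\label{update}
\textbf{CHB-update}\quad
\bt^{k+1}=\bt^k-\alpha\sum_{m=1}^M\bh_m^k+\beta\bs^k .
\end{align}

Since $\sum_m\bh_m^k=\bg^k-\sum_{m\in\mathcal{M}_c^k}\bd_m^k$, the update
differs from a gradient step by
\begin{align}\label{vdef}
\bv^k\triangleq\bs^{k+1}+\alpha\bg^k
=\beta\bs^k+\alpha\sum_{m\in\mathcal{M}_c^k}\bd_m^k .
\end{align}
Fix any $n$ with $|\mathcal{M}_c^k|\le n$ for all $k$; the choice $n=M$ is
always valid. By (\ref{skip}) and the triangle inequality,
\begin{align}\label{vbound}
\|\bv^k\|\le b\|\bs^k\|\quad\text{with}\quad
b\triangleq a+\beta,\quad a\triangleq\alpha n\sqrt{\varepsilon_1}.
\end{align}
This is the only property of CHB that the convergence proofs use.

\section{Convergence analysis}

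We work under the hypotheses of \cite{chb}.

\begin{assumption}\label{as:f}
The function $f$ in \emph{(\ref{problem})} is coercive, and $\nabla f$ is
$L$-Lipschitz.
\end{assumption}

Thus $f$ has a minimizer $\bt^*$, with value $f^*$, and for all $\bt,\bu$ we
have \cite[Lemma 1.2.3]{nesterov}
\begin{align}\label{smooth}
f(\bt+\bu)\le f(\bt)+\langle\nabla f(\bt),\bu\rangle+\frac L2\|\bu\|^2 .
\end{align}

\begin{definition}
The function $f$ is $\mu$-strongly convex, where $\mu>0$, if for all
$\bt,\bu$,
\begin{align}\label{strong}
f(\bt+\bu)\ge f(\bt)+\langle\nabla f(\bt),\bu\rangle+\frac\mu2\|\bu\|^2 .
\end{align}
It is convex if \emph{(\ref{strong})} holds with $\mu=0$.
\end{definition}

For a weight $\eta_1\ge0$, the Lyapunov function of \cite{chb} is
\begin{align}
\LL_k\triangleq f(\bt^k)-f^*+\eta_1\|\bs^k\|^2 .
\end{align}
We abbreviate $\kappa\triangleq\eta_1-\frac{1-\alpha L}{2\alpha}$.

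\begin{lemma}\label{lem}
Let \emph{Assumption \ref{as:f}} hold and let $\kappa\ge0$. Then
$\LL_k-\LL_{k+1}\ge Q(\|\bg^k\|,\|\bs^k\|)$ for all $k\ge0$, where
\begin{align}\label{Q}
Q(x,y)\triangleq\frac\alpha2x^2+\Big(\eta_1-\frac{b^2}{2\alpha}\Big)y^2
-\kappa(\alpha x+by)^2 .
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lem}.
\end{IEEEproof}

The theorems of \cite{chb} are stated in terms of free constants
$\rho_1,\rho_2,\rho_3>0$ and the quantities
\begin{align}
\gamma&\triangleq\frac\alpha2(1+\rho_3)
 +\kappa\alpha^2(1+\rho_1)(1+\rho_2^{-1}),\label{gamma}\\
\sigma_0&\triangleq\frac\alpha2-\kappa\alpha^2(1+\rho_1)(1+\rho_2),
 \label{sigma0}\\
\sigma_1&\triangleq\eta_1-\gamma n^2\varepsilon_1
 -\beta^2\Big(\frac{1+\rho_3^{-1}}{2\alpha}+\kappa(1+\rho_1^{-1})\Big).
 \label{sigma1}
\end{align}

\begin{assumption}\label{as:par}
The constants satisfy $\kappa\ge0$, $\sigma_0>0$ and $\sigma_1>0$.
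\end{assumption}

These are the parameter conditions of \cite[Theorems 1--3]{chb}. There,
$\kappa\ge0$ is written as $\gamma\ge\frac\alpha2(1+\rho_3)$, and $\sigma_1$ is
defined with $|\mathcal{M}_c^k|$ in place of $n$. For
$n=\max_k|\mathcal{M}_c^k|$, our $\sigma_1$ is their $\min_k\{\sigma_1\}$, and
the next statement is exactly their main theorem.

\begin{theorem}[\textbf{strongly convex}]\label{thm:sc}
Let \emph{Assumptions \ref{as:f}} and \emph{\ref{as:par}} hold, and let $f$ be
$\mu$-strongly convex. Then
$c\triangleq\min\{2\sigma_0\mu,\ \sigma_1/\eta_1\}$ lies in $(0,1)$, and for
all $k\ge0$,
\begin{align}\label{rate}
\LL_{k+1}\le(1-c)\LL_k,\qquad f(\bt^k)-f^*\le(1-c)^k\LL_0 .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:thm}.
\end{IEEEproof}

The other two convergence theorems of \cite{chb} also follow from
Lemma~\ref{lem}, as shown in Appendix \ref{app:other}.

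\begin{theorem}[\textbf{convex}]\label{thm:cvx}
If \emph{Assumptions \ref{as:f}} and \emph{\ref{as:par}} hold and $f$ is
convex, then $f(\bt^k)-f^*=\mathcal{O}(1/k)$.
\end{theorem}

\begin{theorem}[\textbf{nonconvex}]\label{thm:ncvx}
If \emph{Assumptions \ref{as:f}} and \emph{\ref{as:par}} hold, then
$\|\nabla f(\bt^k)\|\to0$.
\end{theorem}

The constants $\eta_1,\rho_1,\rho_2,\rho_3$ belong to the analysis and not to
the algorithm. They can be eliminated as follows.

\begin{corollary}[\textbf{parameter choices}]\label{cor}
Take $n=M$, so that $b=\beta+\alpha M\sqrt{\varepsilon_1}$.
\begin{enumerate}
\item[(i)] \emph{Assumption \ref{as:par}} holds for some
$\eta_1,\rho_1,\rho_2,\rho_3$ if and only if
\begin{align}\label{region}
\Delta\triangleq1-b-\frac{\alpha L}{2}>0 .
\end{align}
They can then be chosen so that $c\ge\alpha\mu\Delta$ in
\emph{Theorem~\ref{thm:sc}}.
\item[(ii)] If $\alpha<1/L$ and $b^2\le(1-\alpha L)(1-\alpha\mu)$, they can be
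chosen so that \emph{Theorem~\ref{thm:sc}} applies with $c=\alpha\mu$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:cor}.
\end{IEEEproof}

Condition (\ref{region}) is the HB rule $\alpha<2(1-\beta)/L$ with $\beta$
replaced by $b$. Part (ii) gives the condition and rate of
\cite[Theorem 3]{danilova} with the same replacement. The example in
\cite{chb} with $\alpha=(1-\delta)/L$ and $c=(1-\delta)\mu/L$ is the case
$a=\beta=\frac12\sqrt{(1-\alpha L)(1-\alpha\mu)}$ of part (ii).

Finally, merging momentum and censoring loses nothing in the worst case. Take
$d=1$, $f_m(\theta)=L\theta^2/(2M)$ and $n=M$. Given $x,y\ge0$, start from
$\theta^0=-x/L$, $\theta^{-1}=\theta^0-y$ and
$h_m^{-1}=f_m'(\theta^0)-\sqrt{\varepsilon_1}\,y$. Every worker is silent at
$k=0$, and $g^0=-x$, $v^0=by$, $s^1=\alpha x+by$. Each inequality in
Appendix~\ref{app:lem} is then an equality, so $\LL_0-\LL_1=Q(x,y)$. For
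$n=M$, Lemma~\ref{lem} is therefore the best general one-step bound in terms of
$\|\bg^k\|$ and $\|\bs^k\|$.

\section{Conclusion}

CHB is gradient descent with a perturbation no longer than $b$ times the
previous step. This fact and one completed square reduce its three convergence
guarantees to an estimate for a quadratic form in two real variables. Since
only (\ref{vbound}) is used, the same proofs cover any quantization or
sparsification scheme whose total gradient error is at most
$n\sqrt{\varepsilon_1}\|\bs^k\|$.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}

We have $\frac L2+\eta_1=\frac1{2\alpha}+\kappa$. Apply (\ref{smooth}) and
complete the square, using $\bv^k=\bs^{k+1}+\alpha\bg^k$:
\begin{align*}
&f(\bt^{k+1})-f(\bt^k)+\eta_1\|\bs^{k+1}\|^2\\
&\qquad\le\langle\bg^k,\bs^{k+1}\rangle+\frac1{2\alpha}\|\bs^{k+1}\|^2
 +\kappa\|\bs^{k+1}\|^2\\
&\qquad=\frac1{2\alpha}\|\bv^k\|^2-\frac\alpha2\|\bg^k\|^2
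 +\kappa\|\bs^{k+1}\|^2 .
\end{align*}
By (\ref{vbound}), $\|\bv^k\|\le b\|\bs^k\|$ and
$\|\bs^{k+1}\|\le\alpha\|\bg^k\|+b\|\bs^k\|$. Insert these bounds and subtract
$\eta_1\|\bs^k\|^2$ from both sides to get
$\LL_{k+1}-\LL_k\le-Q(\|\bg^k\|,\|\bs^k\|)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sc}}\label{app:thm}

For real $p,q$ and $\rho>0$ we have
$(p+q)^2\le(1+\rho)p^2+(1+\rho^{-1})q^2$. Since $b=a+\beta$, this gives
\begin{align*}
b^2&\le(1+\rho_3)a^2+(1+\rho_3^{-1})\beta^2,\\
(\alpha x+by)^2&\le(1+\rho_1)\big[(1+\rho_2)\alpha^2x^2
 +(1+\rho_2^{-1})a^2y^2\big]\\
&\quad+(1+\rho_1^{-1})\beta^2y^2 .
\end{align*}
Substitute both into (\ref{Q}). By (\ref{gamma}), the terms containing $a^2$
add up to $-\gamma n^2\varepsilon_1y^2$. Hence (\ref{sigma0}) and
(\ref{sigma1}) give
\begin{align}\label{diag}
Q(x,y)\ge\sigma_0x^2+\sigma_1y^2\qquad\text{for all real }x,y.
\end{align}
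Minimizing both sides of (\ref{strong}) over $\bu$ gives
$f^*\ge f(\bt^k)-\|\bg^k\|^2/(2\mu)$. Therefore, by Lemma~\ref{lem},
\begin{align}
\LL_k-\LL_{k+1}&\ge\sigma_0\|\bg^k\|^2+\sigma_1\|\bs^k\|^2\label{descent}\\
&\ge2\sigma_0\mu\big(f(\bt^k)-f^*\big)+\sigma_1\|\bs^k\|^2\ge c\,\LL_k .\notag
\end{align}
Since $\beta>0$, we have $0<\sigma_1<\eta_1$, so $c\in(0,1)$. Iterating and
using $f(\bt^k)-f^*\le\LL_k$ proves (\ref{rate}).\footnote{The limiting cases
$\varepsilon_1=0$ and $\beta=0$ are covered too. Only $c<1$ needs another
reason. From $\mu\le L$, $\sigma_0>0$ and $\eta_1\ge\sigma_1>0$ we get
$2\sigma_0\mu\le\alpha L(1-2\alpha\kappa)<(1+2\alpha\kappa)(1-2\alpha\kappa)\le1$.}
\hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:cvx} and \ref{thm:ncvx}}\label{app:other}

Inequality (\ref{descent}) does not use convexity. Summing it gives
$\sigma_0\sum_{k\ge0}\|\bg^k\|^2\le\LL_0$, which proves
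Theorem~\ref{thm:ncvx}.

It also gives $f(\bt^k)-f^*\le\LL_k\le\LL_0$, so by coercivity there is an $R$
with $\|\bt^k-\bt^*\|\le R$ for all $k$. If $f$ is convex, then
$f(\bt^k)-f^*\le R\|\bg^k\|$. Let $0\le\tau\le\sigma_1/\eta_1$. Inserting
$\sigma_0\|\bg^k\|^2\ge\tau R\|\bg^k\|-\tau^2R^2/(4\sigma_0)$ into
(\ref{descent}) yields
\begin{align*}
\LL_{k+1}\le(1-\tau)\LL_k+\frac{\tau^2R^2}{4\sigma_0}.
\end{align*}
This recursion is familiar from the Frank--Wolfe method \cite{jaggi}. For
$k\ge2\eta_1/\sigma_1$, take $\tau=2/(k+1)$ and multiply by $k(k+1)$:
\begin{align*}
(k+1)k\,\LL_{k+1}\le k(k-1)\LL_k+R^2/\sigma_0 .
\end{align*}
Thus $k(k-1)\LL_k=\mathcal{O}(k)$, which proves Theorem~\ref{thm:cvx}.
\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

(i) If Assumption \ref{as:par} holds, then (\ref{diag}) gives
\begin{align*}
0<Q\Big(\frac{1-b}{\alpha},1\Big)
=\frac{(1-b)^2-b^2}{2\alpha}+\eta_1-\kappa=\frac\Delta\alpha .
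\end{align*}
Conversely, let $\Delta>0$, so that $\beta<b<1$. Choose
\begin{align*}
\eta_1=\frac{1-\alpha L/2}{2\alpha},\ \
\rho_1=\frac{\beta}{1-\beta},\ \
\rho_2=\frac{a}{1-b},\ \
\rho_3=\frac\beta a .
\end{align*}
Then $\eta_1>0$, $\kappa=L/4$, $(1+\rho_1)(1+\rho_2)=1/(1-b)$,
$(1+\rho_1)(1+\rho_2^{-1})=1/a$ and $1+\rho_1^{-1}=1/\beta$. Also
$(1+\rho_3)a^2+(1+\rho_3^{-1})\beta^2=b^2$. Hence
\begin{align*}
\sigma_0=\frac{\alpha\Delta}{2(1-b)},\qquad
\sigma_1=\eta_1-\frac{b^2}{2\alpha}-\frac{Lb}{4}
=\frac{(1+b)\Delta}{2\alpha},
\end{align*}
and both are positive. Moreover $2\sigma_0\mu\ge\alpha\mu\Delta$, and
$\sigma_1/\eta_1\ge\Delta/(1-\alpha L/2)\ge\alpha\mu\Delta$ because
$\alpha\mu(1-\alpha L/2)\le\alpha L(1-\alpha L/2)\le1/2$.

(ii) Choose $\eta_1=\frac{1-\alpha L}{2\alpha}>0$, $\rho_3=\beta/a$ and any
$\rho_1,\rho_2>0$. Then $\kappa=0$, $\sigma_0=\alpha/2$ and
$\sigma_1=\eta_1-b^2/(2\alpha)\ge\alpha\mu\eta_1$, so $c=\alpha\mu$.
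\hfill$\blacksquare$

\end{document}
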